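# Location Extension under Public Knowledge: Quasi-Polynomial for Jump Systems, NP-Complete Otherwise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A top-down system for differentially private microdata first fixes a table of persons and later distributes them among geographic blocks. The distribution must respect what is publicly known about each block. Network flows suffice when this knowledge consists of population totals and bounds on individual cells. We classify the rules that can be added to these two kinds of knowledge.

A rule is any efficiently recognizable set of allowed count vectors over a fixed number of categories. It need not be linear. If every rule is a *jump system*, the extension problem can be solved in time $N^{O(\log N)}$, where the input of length $N$ lists the table record by record. Otherwise the problem is NP-complete. When all block totals are public, the first case takes polynomial time.

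The algorithm decides membership in a Minkowski sum of explicitly listed jump systems. It therefore also solves, in quasi-polynomial time, Boolean constraint problems with two occurrences per variable over arbitrary listed $\Delta$-matroids. This is the case left open by Feder's 2001 classification. We do not obtain polynomial time in general.

## 1. INTRODUCTION

The Census TopDown algorithm of Abowd et al. [1] creates a private national table and then adds geography to its records, one level at a time. Each intermediate table must remain extendable to block-level data that agree with public knowledge. The conditions for this are called *implied constraints*.

Abowd et al. derive these conditions in several cases and prove hardness in others. They observe that two easy kinds of knowledge can be hard in combination, and they leave nonlinear edit rules as an open problem. An agency choosing what to promise would like to know where the boundary lies.

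### 1.1 Public Knowledge beyond Network Flows

Linear programming alone cannot locate this boundary.

**EXAMPLE 1.** *A town has dormitory types $A,B,C$ and three blocks, offering the types $\{A,B\}$, $\{B,C\}$ and $\{A,C\}$. It is public that each block houses either nobody or exactly two students. The town-level histograms $(0,0,0)$ and $(2,2,2)$ can be extended to blocks, but their midpoint $(1,1,1)$ cannot. No linear system describes the extendable histograms, even with auxiliary real variables.*

The rule "zero or two" nevertheless lies on the easy side of the boundary, while "zero or three" lies on the hard side. The difference is whether a change of one person, made toward another allowed vector, can always be repaired by at most one more change toward that vector. Sets with this property are called jump systems [3].

### 1.2 Contributions of the Paper

We prove that this property is the exact dividing line, unless all of NP can be solved in quasi-polynomial time (Theorem 1). In our model, rules concern a fixed number of categories, the number of detailed cells is unbounded, and population totals and cell bounds are always available.

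The main work is the algorithm (Theorem 3). It rests on two reductions. The first recovers an exact solution from a procedure that may leave one unit of error. The second reduces two units of error to one, using exact solutions only on instances with half as many cells.

Section 2 states the problem and Section 3 reviews earlier work. Sections 4 and 5 give the hardness result and the algorithm, and Section 6 develops the tools. Section 7 treats public totals. Sections 8 and 9 give applications, and Section 10 concludes. Longer proofs are in the appendices.

## 2. PROBLEM STATEMENT

### 2.1 Notation

We write $|\cdot|$ for the $L_1$ norm and $\gamma[Q]$ for the restriction of a vector to a set $Q$ of coordinates. A *step* is a vector $\pm e_c$, where $e_c$ is a standard basis vector. For a step $s$ and an integer vector $w$, the notation $s\sqsubseteq w$ means $s\cdot w>0$.

**Definition 1 (Jump system [3]).** *A set $J\subseteq\mathbb Z^k$ is a jump system if it satisfies the following exchange axiom. For all $\alpha,\beta\in J$ and every step $s\sqsubseteq\beta-\alpha$, we have $\alpha+s+t\in J$ for $t=0$ or for some step $t\sqsubseteq\beta-\alpha-s$.*

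### 2.2 Location Extension

Fix a number $q$ of *categories*, such as householder, spouse and other. Fix a family $\Gamma$ of *rules* $R\subseteq\mathbb N^q$. We assume that membership in a rule can be tested in polynomial time from its description.

**Problem 1 (Location extension for $\Gamma$).** *The input consists of:*

- *cells $1,\dots,k$, each belonging to one category;*
- *a parent histogram $H\in\mathbb N^k$, written in unary;*
- *for each block $v$, cell bounds $\mathrm{lo}_v\le \mathrm{hi}_v$ and a set $R_v$. This set is either a rule from $\Gamma$ or a population total $\{y\in\mathbb N^q:\sum_jy_j=n_v\}$.*

*Find, if they exist, histograms $H_v\in\mathbb N^k$ such that $\sum_vH_v=H$, $\mathrm{lo}_v\le H_v\le\mathrm{hi}_v$, and the vector of category totals of $H_v$ lies in $R_v$.*

Upper bounds may be infinite. An upper bound of zero is a structural zero. The case $\Gamma=\emptyset$ contains the group quarters problem of [1, Theorem 3]. When $H$ is a differentially private release, solving Problem 1 is post-processing of $H$ and the public knowledge.

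**THEOREM 1.** *If every rule in $\Gamma$ is a jump system, Problem 1 can be solved in time $N^{O(\log N)}$ on inputs of length $N$. Otherwise its decision version is NP-complete.*

## 3. RELATED WORK

The hardness result of [1] for two marginals per block comes from three-way tables [7]. Later census post-processing still handles inequality and integrality constraints through a sequence of quadratic and integer programs [11]. The effect of public knowledge on the privacy guarantee is a separate question [2, 4].

Bouchet and Cunningham [3] introduced jump systems and proved that they are closed under Minkowski sums. Lovász [15] studied their membership problem. Cornuéjols [5] solved the general factor problem, which is an important special case of membership in a sum.

Jump systems in $\{0,1\}^k$ are the $\Delta$-matroids. Feder [8] reduced the classification of Boolean constraint problems with constants and two occurrences per variable to this case. Polynomial algorithms are known for several subclasses [6, 8, 10]. The closest result is due to Kazda, Kolmogorov and Rolínek [14], who handle even $\Delta$-matroids and a larger class that they call efficiently coverable. Their algorithm is faster than ours where it applies. To our knowledge, no quasi-polynomial algorithm was known for all $\Delta$-matroids. Explicit lists matter, since matroid parity needs exponentially many queries in the oracle model [13].

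Several ingredients below come from this literature. The hardness proof uses a minimal violation of exchange, as in [8]. Lemma 3 is the usual argument for closure under sums. Guessing the one constraint whose parity changes follows [5, 14]. Keeping a list of near-solutions follows a matching algorithm in [16], and our analysis of their defects is in the spirit of [15]. The new parts are Lemma 4 and the two reductions built on it.

## 4. HARDNESS RESULTS

**THEOREM 2.** *If $\Gamma$ contains a rule that is not a jump system, the decision version of Problem 1 is NP-complete. This holds even when the input uses only that rule, population totals and structural zeros.*

The proof is in Appendix A.

## 5. THE EXTENSION ALGORITHM

### 5.1 Reduction to a Sum of Lists

**Problem 2 (Sum membership).** *Given finite nonempty jump systems $J_1,\dots,J_m\subseteq\mathbb Z^k$ as lists, and a target $h\in\mathbb Z^k$, find $x_v\in J_v$ with $\sum_vx_v=h$, or report that none exist.*

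We continue to call the indices $v$ blocks and the coordinates cells. The *size* of an instance is
$$N=k+|h|+\sum_v\sum_{\gamma\in J_v}(1+|\gamma|).$$

**THEOREM 3.** *Problem 2 can be solved deterministically in time $N^{O(1+\log k)}$.*

To deduce the first half of Theorem 1, let $n=|H|$. Keep the original cells, with target $H$. For every block $v$ and category $j$, add a cell $(v,j)$ with target zero. Place the list $R_v\cap[0,n]^q$ on the cells $(v,\cdot)$. For each original cell $i$ of category $j$, add the list
$$\{t(e_i-e_{(v,j)}) : t\in\mathbb N,\ \mathrm{lo}_v(i)\le t\le\min(\mathrm{hi}_v(i),n)\}.$$
If a list is empty, there is no extension. Otherwise the lists are jump systems (Section 6.1) of polynomial total size, and their solutions are exactly the extensions of $H$.

### 5.2 Two Reductions

A *state* $x$ chooses one vector $x_v\in J_v$ for each block. Its *defect* is $\partial x=\sum_vx_v-h$. The defect is a sum of $|\partial x|$ steps, called the *holes* of $x$. A solution is a state without holes.

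We use two mutually recursive procedures. SOLVE solves Problem 2. NEAR either returns a state with at most one hole or correctly reports that there is no solution.

**LEMMA 1.** *SOLVE can be implemented in polynomial time with calls to NEAR on instances of size at most $N$ with at most $k$ cells.*

**LEMMA 2.** *Given a state with two holes, we can find a state with at most one hole or correctly report that there is no solution. This takes polynomial time with calls to SOLVE on instances of size at most $N$ with at most $k/2$ cells.*

The proofs are in Appendices C and D. For Lemma 2, we group cells into classes that have never been seen to contain both holes. One hole is parked in a largest class. The other hole then needs exact information only about the remaining classes, each of which has at most $k/2$ cells.

### 5.3 Proof of Theorem 3

To implement NEAR, start from any state. It has $D\le N$ holes. If $D\ge2$, select all but two of them. For each selected hole $a$, add a block with list $\{0,-a\}$ and give it the value $-a$. The enlarged instance has size at most $4N$, and it has a solution if the original does.

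Apply Lemma 2 and then delete the added blocks. Either there is no solution, or we obtain a state with at most $D-1$ holes. Repeat until at most one hole remains.

Each level of recursion makes polynomially many calls, halves the number of cells, and multiplies the size by at most four. There are at most $1+\log_2k$ levels, so all instances have size at most $4k^2N$. The time bound follows. □## 6. MATHEMATICAL TOOLS

### 6.1 Operations on Jump Systems

Jump systems are preserved by translation, reflection of coordinates, projection, intersection with a box, direct product and Minkowski sum [3]. In particular, they are preserved by fixing coordinates. Every set of diameter at most two is a jump system. These facts cover the segments and population totals in Section 5.1.

### 6.2 Moving Holes

A *move* of a hole $a$ at block $v$ replaces $x_v$ by a vector $x_v-a+a'\in J_v$, where $a'\ne a$ is a step or zero. We call $a'$ the *exit*. Write $|x-y|=\sum_v|x_v-y_v|$. Two states *agree at a cell* if every block has the same value there in both.

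**LEMMA 3.** *If $a$ is a hole of $x$ and $y$ is a state with $-a\sqsubseteq\partial y-\partial x$, then some move of $a$ decreases $|x-y|$.*

PROOF. Some block has $-a\sqsubseteq y_v-x_v$. Apply the exchange axiom in $J_v$. □

We call repeated use of this lemma a *chase* toward $y$. It takes polynomially many moves. If $x$ has one hole and $y$ has at most one, the chase ends at a state with defect $\partial y$ or at a solution.

A chase can match two defects without matching the states themselves. The next lemma matches the states.

**LEMMA 4.** *Suppose that for every cell we are given a one-hole state whose hole is at that cell. Given any one-hole states $x,y$, we can find in polynomial time a sequence of moves from $x$ that ends at $y$ or at a solution.*

The proof is in Appendix B.

## 7. IMPLIED CONSTRAINTS WITH PUBLIC TOTALS

When all block populations are public, the easy side of the dichotomy reduces to classical polymatroid theory. Assume that each block admits at least one histogram. For a set $A$ of cells, let $f_v(A)$ be the largest number of persons that block $v$ can have in $A$.

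**THEOREM 4.** *Suppose every rule in $\Gamma$ has constant coordinate sum. If all rules are jump systems, Problem 1 can be solved in polynomial time, and a complete set of implied constraints is*
$$\sum_{i\in A}H(i)\le\sum_vf_v(A)\quad\text{for all }A,$$
*with equality when $A$ contains every cell. Otherwise the decision problem is NP-complete.*

PROOF. The second claim is Theorem 2. For the first, the histograms allowed in block $v$ are obtained by summing its lists from Section 5.1, without truncation, and fixing the added cells at zero. They therefore form a jump system of constant sum, that is, an M-convex set.

Such a set consists of the integer points of the base polyhedron of the submodular function $f_v$. Adding these sets corresponds to adding their functions [17, Chapter 4]. This gives the stated constraints.

We can compute $f_v(A)$ by enumerating $R_v$ and filling each category greedily. Submodular minimization [12] then decides feasibility. Fixing cell values one at a time produces an extension. □

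## 8. APPLICATIONS

### 8.1 Census Rules

The statements below concern Problem 1, where the rules are combined with population totals and structural zeros on arbitrarily many cells. They are worst-case statements, not claims about a particular census.

1. **Spouses.** The rule $0\le\text{spouses}\le\text{householders}\le m$ is the sum of $m$ copies of $\{(0,0),(1,0),(1,1)\}$, so it is a jump system.

2. **Other household edits.** Consider "at most two parents per householder" and the nonlinear rule "a block with household members has a householder" (compare [1, Section 8.2]). Listing householders first, both violate exchange at $\alpha=(1,2)$, $\beta=(0,0)$, $s=-e_1$. Each makes extension NP-complete.

3. **Two binary marginals.** Exact voting-age and householder counts are tractable on their own [1, Lemma 1]. With all four margins equal to one, however, the rule is $\{(1,0,0,1),(0,1,1,0)\}$, which violates exchange. Combining these counts with the group quarters constraints is NP-complete.

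4. **Small counts.** "This count is not one" is a jump system. "This count is zero or at least three" is not.

### 8.2 Constraints with Two Occurrences per Variable

**COROLLARY 1.** *Consider Boolean constraint problems in which every variable occurs at most twice. They can be solved in quasi-polynomial time when all constraints are listed $\Delta$-matroids. Consequently, for every finite Boolean language containing both constant relations, the problem is solvable in quasi-polynomial time or is NP-complete.*

PROOF. By inserting equality constraints and unrestricted unary constraints, we may assume that each variable occurs in exactly two distinct constraints. Make each variable a cell with target zero, negate one of its two occurrences, and apply Theorem 3.

If a language with constants contains a relation that is not a $\Delta$-matroid, its two-occurrence problem is polynomially equivalent to its unrestricted problem [8]. The latter is in P or is NP-complete [18]. □

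## 9. THE FAILSAFE

When a parent table cannot be extended, the failsafe of [1] begins by computing a distance to feasibility. For jump-system rules, we can decide whether an extendable integer histogram lies within $L_1$ distance $D$ of $H$, and find one, in time $(N+D)^{O(\log N)}$. In Section 5.1, replace $n$ by $n+D$ and add $D$ copies of the jump system $\{0,\pm e_1,\dots,\pm e_k\}$.

## 10. CONCLUSIONS AND FUTURE WORK

One exchange property determines which block-level rules can be combined with population totals and structural zeros in quasi-polynomial time, unless all of NP has such algorithms. Two questions remain. The first is whether Theorem 3 holds in polynomial time. The second is whether, for general jump systems, one can also find the extension that best fits a set of noisy measurements. Our algorithm addresses feasibility and distance to feasibility only.

## APPENDIX

## A. PROOF OF THEOREM 2

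An extension can be checked in polynomial time, so the problem is in NP.

Let $\alpha,\beta,s$ violate exchange in $R\in\Gamma$, with $d=|\beta-\alpha|$ minimal for this $\alpha$ and $s$. Then $d\ge3$. Write $\beta-\alpha=s_1+\dots+s_d$ as a sum of steps, with $s_1=s$. Minimality gives
$$1\in S\ \text{ and }\ \alpha+\sum_{j\in S}s_j\in R\quad\Longrightarrow\quad S=\{1,\dots,d\},\tag{1}$$
because any such vector would also violate exchange in place of $\beta$.

We reduce from perfect $d$-dimensional matching. It is NP-complete for $d=3$ [9], and hence for larger $d$ by repeating a coordinate. The input has disjoint sets $X_1,\dots,X_d$ of equal size and a collection of tuples, with every element in at least one tuple.

Create a block with rule $R$ for every tuple $T$, and a block for every element. For each $T$ and $j$, create a cell $(T,j)$ containing one person, in the category of $s_j$. Structural zeros allow this person only in the block of $T$ or of $T_j$. Further cells, allowed only in the block of $T$, give it $\min(\alpha,\beta)$ persons, with the minimum taken in each category.

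Call $(T,j)$ *on* if $s_j$ is positive and its person is in the block of $T$, or if $s_j$ is negative and its person is in the block of $T_j$. The category vector of $T$ is then
$$\alpha+\sum_{j:\,(T,j)\text{ on}}s_j.$$
For an element of $X_j$ lying in $\delta$ tuples, require population $\delta-1$ if $s_j$ is positive and population $1$ otherwise. This says that exactly one of its cells is on.

A perfect matching gives an extension by turning on all cells of its tuples. Conversely, in an extension, the tuples with $(T,1)$ on cover $X_1$. By (1), all their cells are on. These tuples are therefore disjoint and form a perfect matching. □

## B. PROOF OF LEMMA 4

We move both $x$ and $y$. If either becomes a solution, we chase from the original $x$ toward that solution. If they become equal, we follow the moves of $x$ and then reverse those of $y$, which is possible because moves with nonzero exit are reversible. We may therefore assume that no move below produces a solution.

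First chase $x$ toward $y$, so that their defects agree. While $x\ne y$, we decrease $|x-y|$ and restore equality of the defects as follows. Choose a cell where they differ, and let $w$ be the given state with its hole there. Let $a$ be the common hole of $x$ and $y$.

*Case 1: $x$ and $y$ differ at the cell of $a$.* Their differences at this cell sum to zero, so some block has $-a\sqsubseteq y_v-x_v$. Exchange gives a move of $x$ toward $y$. Continue chasing until the defects agree. The distance has decreased.

*Case 2: they agree at the cell of $a$.* Take a move of $x$ toward $w$, say $x'_v=x_v-a+a'$. Then $-a\sqsubseteq x'_v-y_v$. Exchange gives a move $y'_v=y_v-a+a''$ with
$$a''\sqsubseteq x_v-y_v+a'.$$

If $a''\ne a'$, then $a''\sqsubseteq x_v-y_v$. Thus $|x-y'|=|x-y|$, and $y'$ has a different hole from $x$. Chasing $y'$ toward the unchanged $x$ takes at least one move. It restores equal defects at a smaller distance.

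If $a''=a'$, replace $(x,y)$ by $(x',y')$ and repeat. The difference $x-y$ is unchanged, while $|x-w|$ has decreased. This can happen only polynomially many times in succession.

Hence each decrease of $|x-y|$ takes polynomial time, and only polynomially many decreases are possible. □

## C. PROOF OF LEMMA 1

Call NEAR. Unless this settles the instance, we obtain a one-hole state $x^0$. We maintain a set $U$ of cells, initially the cell of its hole. For each $c\in U$, we keep a one-hole state with its hole at $c$ that agrees with $x^0$ outside $U$.

A *candidate* is a pair $(v,\beta)$, with $\beta\in J_v$, such that $\beta-x^0_v$ has odd coordinate sum on $U$ and norm at most one outside $U$. Define an instance $I'$ on $U$, with target $h[U]$:

- A block $u\ne v$ has the vectors $\gamma[U]$, where $\gamma\in J_u$ agrees with $x^0_u$ outside $U$.
- Block $v$ has the vectors $\gamma[U]$, where $\gamma\in J_v$ agrees outside $U$ with $x^0_v$ or with $\beta$.

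These sets are projections of intersections with boxes, so they are jump systems. For each candidate, call NEAR on $I'$ with the list of $v$ replaced by $\{\beta[U]\}$.

Suppose the call returns a state $y$. If $y$ has a hole, apply Lemma 4 in $I'$ to $x^0[U]$ and $y$, using the stored states. Moves with nonzero exit preserve the parity of each block's coordinate sum. The two states have different parities at $v$, so the sequence cannot end at $y$. In either case, we obtain a solution of $I'$.

This solution lifts to a solution of the original instance, or to a one-hole state whose hole is at a cell $c\notin U$. In the latter case, the state agrees with $x^0$ outside $U\cup\{c\}$. Add $c$ to $U$ and start again.

If no call returns a state, report that there is no solution. To justify this, suppose a solution exists and chase $x^0$ toward it. Consider the first move whose exit is zero or lies outside $U$. Let it give block $v$ the vector $\beta$. Earlier moves preserve all parities on $U$, and this move changes the parity of $v$. Hence $(v,\beta)$ is a candidate. After this move, the defect on $U$ is zero, so the corresponding call to NEAR must return a state. □

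## D. PROOF OF LEMMA 2

### D.1 Old and New States

We keep a set $B$ of defects of norm two, with a *witness* state for each. Initially we have only the given state. Let $U$ be the set of cells in the supports of these defects. All witnesses will agree outside $U$.

A state is *old* if its defect is in $B$ and it agrees with the witnesses outside $U$. It is *new* in either of two cases:

- It has at most one hole.
- It has two holes, its defect is not in $B$, and it agrees with the witnesses at all cells outside $U$ that carry no hole.

Every move from an old state gives an old or a new state.

A round stops as soon as it constructs a new state. That state either finishes the task or becomes another witness. There are $O(k^2)$ rounds. **In describing one round, we therefore assume that no new state has yet appeared.** Claims 1 and 2 below are polynomial procedures, with calls to SOLVE, under this convention. We apply them only to states that the round constructs.

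### D.2 Classes

A *position* is a step that is a hole of some witness. If $a+b$ and $a_1+a_2$ are in $B$, then
$$b+a_1\in B\quad\text{or}\quad b+a_2\in B.\tag{2}$$
To obtain this, chase the hole $a$ from the first witness toward the second, keeping $b$ fixed. Lemma 3 applies until the moving hole is $a_1$ or $a_2$.

Call a position $a$ *open* if $2a\in B$. By (2), it then pairs with every position. In particular, $-a$ is not a position. After reflecting coordinates, every open position has the form $-e_c$. We call its cell open too.

On the other positions, the relation $a+b\notin B$ is reflexive and symmetric, and it is transitive by (2). Opposite positions are related. The non-open cells of $U$ are thus partitioned into *classes*, and two positions sum to a member of $B$ exactly when they do not lie in the same class.

In an old state with holes $a,b$, we can *route* $a$ to any position $a'$ with $a'+b\in B$ by chasing toward the witness of $a'+b$.

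Let $P_0$ be a largest class, or the empty set if there are no classes. The other classes are *small* and have at most $k/2$ cells each. Choose a witness $x^0$ with holes $a^0,b^0$, where $b^0$ lies in $P_0$ if $P_0\ne\emptyset$.

For each small class $Q$, route $a^0$ toward $Q$. Let $x^Q$ be the first state on this route with a hole in $Q$. It agrees with $x^0$ on $P_0$. Put $x^{P_0}=x^0$. For small $Q$, define
$$S_Q(v)=\{\gamma[Q]:\gamma\in J_v\text{ agrees with }x^Q_v\text{ outside }Q\},$$
$$K_Q(u)=h[Q]-\sum_{v\ne u}S_Q(v).$$
Both are jump systems. Let $I_Q$ be the instance with lists $S_Q(v)$ and target $h[Q]$.

Any state of $I_Q$ can be substituted for $x^Q[Q]$, and a solution would give a new state. After calling SOLVE, we may therefore assume that **$I_Q$ has no solution**. We can also test membership in $K_Q(u)$ by calling SOLVE. All calls in the round are of these two kinds.

### D.3 Pasting

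**CLAIM 1.** *If old states $x,y$ each have a hole in the class $Q$, then the assignment equal to $x$ on $Q$ and to $y$ elsewhere is a state.*

PROOF. Fix every block outside $U$ to its value in the witnesses, and project onto $U\setminus Q$. The states $x,y$ become one-hole states. The witnesses with a hole in $Q$ supply the hypothesis of Lemma 4. We obtain moves from the projection of $x$ to that of $y$, or to a solution.

Lift these moves one at a time. For a projected move of $a$ with exit $a'$, choose a preimage of the resulting block vector. Apply exchange toward this preimage, with step $-a$. The exit is $a'$, zero, or a step in $Q$. A zero exit or an exit in $Q$ gives a new state. Hence we reach the projection of $y$ without changing $x[Q]$. □

Apply this claim with $x^Q$ as one of the two states, after substituting into $x^Q$ if necessary. For a constructed old state $x$ with a hole in a small class $Q$, we obtain:

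**(a)** $x[Q]$ is a state of $I_Q$.

**(b)** We may replace $x[Q]$ by any given one-hole state of $I_Q$.

By (a), the witnesses supply the hypothesis of Lemma 4 for $I_Q$.

### D.4 Owners and Summaries

Block $u$ *owns* a small class $Q$ in $x$ if $x_u[Q]\notin S_Q(u)$. Call a two-hole state *tidy* if the following holds for every small class $Q$:

- If $Q$ contains a hole, then $x[Q]$ is a one-hole state of $I_Q$.
- Otherwise $x[Q]$ differs from a one-hole state of $I_Q$ in just one block.

In the second case, that block is the unique owner of $Q$, because $I_Q$ has no solution. Thus, in a tidy state, $x_u[Q]\in K_Q(u)$ if $u$ owns $Q$. If $u$ does not own $Q$, then $x_u[Q]$ is a point of $K_Q(u)$ plus a step.

The state $x^0$ is tidy by the construction of the $x^Q$. By (a), the moves and replacements that we perform preserve tidiness. In these moves, a block that moves a hole out of a small class becomes its owner, and only the owner can move a hole into it.

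Define
$$\rho_u(x)=\#\{\text{small classes owned by }u\}+\sum_{c\text{ open}}x_u(c),$$
and put $r_u=\rho_u(x^0)$. Moves between old tidy states that avoid $P_0$ preserve $\rho_u$. Hence $\rho_u(x^Q)=r_u$ for every small $Q$.

Now fix a block $u$, and let $P$ be either $P_0$ or a small class. Call the small classes other than $P$ *compressed*. Call all cells outside them *explicit*.

The *summary* $\widehat J_{u,P}$ has a coordinate $z_Q\in\{0,1\}$ for each compressed class and a coordinate for each explicit cell. A point belongs to it if its explicit coordinates are those of some $\gamma\in J_u$ such that, for every compressed $Q$:

- if $z_Q=1$, then $\gamma[Q]\in K_Q(u)$;
- if $z_Q=0$, then $\gamma[Q]$ is a point of $K_Q(u)$ plus a step.

The summary is a jump system. Indeed, the allowed pairs $(\gamma[Q],z_Q)$ form the sum of $K_Q(u)\times\{0\}$ and the set $\{(0,1)\}\cup\{(\pm e_c,0):c\in Q\}$, which has diameter two. Reflect the $Q$-coordinates of each such sum, add these sets to $J_u$, and fix the cells of all compressed classes at zero.

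Membership in the summary can be tested by enumerating $J_u$ and calling SOLVE separately for each class. These calls have size at most $N$, since the list of $u$ is omitted. A tidy state $x$ gives a point $\zeta(x)\in\widehat J_{u,P}$, with $z_Q=1$ exactly when $u$ owns $Q$.

Let $\lambda$ be the sum of the coordinates $z_Q$ and the open-cell coordinates. A *gain* is a step $g$ with $\lambda(g)=1$. For a hole $a$, put $p(a)=e_Q$ if $a$ lies in a compressed class $Q$, and put $p(a)=-a$ otherwise.

**CLAIM 2.** *Let $x$ be old and tidy, with holes $a,b$, where $b$ is at an explicit cell. Let $f\ne-p(a)$ be zero, a gain, or a step at an explicit cell. Suppose*
$$\zeta^*=\zeta(x)+p(a)+f\in\widehat J_{u,P}.$$
*Then $f$ is a step at an explicit cell, and we can construct an old state with holes $f,b$ in which the explicit coordinates of $u$ are those of $\zeta^*$.*

PROOF. Choose $\gamma\in J_u$ certifying $\zeta^*$. Let $\mathcal O$ consist of the compressed classes that $u$ owns or that contain $a$. They all have $z_Q=1$ in $\zeta^*$. For each $Q\in\mathcal O$, use SOLVE to find vectors $\xi^Q_v\in S_Q(v)$, for $v\ne u$, which sum with $\xi^Q_u=\gamma[Q]$ to $h[Q]$.

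We move the hole toward these targets. If $a$ is explicit, then $-a\sqsubseteq\gamma-x_u$, and we begin with a move at $u$ toward $\gamma$. Whenever the current hole $a$ lies in $Q\in\mathcal O$, some block satisfies $-a\sqsubseteq\xi^Q_v-x_v[Q]$.

- If $v\ne u$, apply exchange in $S_Q(v)$. The exit is nonzero because $I_Q$ has no solution. Transfer this move to $x$ using (b).
- If $v=u$, apply exchange in $J_u$ toward $\gamma$.

Each move decreases
$$|x_u-\gamma|+\sum_{Q\in\mathcal O}\sum_{v\ne u}|x_v[Q]-\xi^Q_v|.$$
Only $u$ moves the hole between classes, and it can move the hole only into a compressed class that it owns. Thus the hole never enters a compressed class outside $\mathcal O$. A zero exit would give a new state.

The process must therefore end with an exit at an explicit cell. This exit is a step toward $\gamma$, and the only explicit difference that can remain is $f$. □

### D.5 Two Tests

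Call $f$ *barred* if it is zero, a gain, or a step at a cell in $P$ or outside $U$. Let $b$ be the hole of $x^P$ in $P$, taking $b=b^0$ when $P=P_0$. No barred explicit step $f$ has $f+b\in B$. Hence Claim 2, applied with this $b$ and a barred $f$, must produce a new state. Also, a barred step is never $-p(a)$ when $a+b\in B$.

**Test 1.** For every $u$ and $P$, look for a gain $g$ and a barred $f$ such that
$$\zeta(x^P)+g+f\in\widehat J_{u,P}.$$

Suppose we find them. Keep $b$ fixed, and route the other hole toward a position $a$ with $p(a)=g$. We maintain $\zeta+g+f\in\widehat J_{u,P}$ for the current summary point $\zeta$.

Write $p=p(a)$ for the current hole. If $\zeta+p+f'$ is in the summary for some barred $f'$, Claim 2 produces a new state. This happens if $p\in\{g,f\}$, so it happens by the end of the route.

Until it happens, consider a move that changes $\zeta$. It gives $\zeta+p+p'$ for a step $p'\ne-p$. Apply exchange from $\zeta+g+f$ toward this point, with step $p$. We obtain
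$$\zeta+g+f+p+t\in\widehat J_{u,P}\quad\text{for some }t\in\{0,p',-g,-f\}.$$
If $t=p'$, the invariant is maintained. Otherwise the summary contains $\zeta+p+w$ for some $w\in\{g+f,f,g\}$. Exchange from $\zeta$ toward that point, with step $p$, gives $\zeta+p+f'$ with $f'\in\{0,g,f\}$. This is the stopping condition. A successful Test 1 therefore produces a new state.

**Test 2.** For every $u$ and small $P$, let $S'_P(u)$ consist of the vectors $\tau$ such that replacing the $P$-coordinates of $\zeta(x^P)$ by $\tau$ gives a point of $\widehat J_{u,P}$. This is a jump system containing $S_P(u)$, and it can be listed by enumerating $J_u$. Look for $\tau\in S'_P(u)\setminus S_P(u)$ that is a point of $K_P(u)$ plus a step.

Suppose we find one. Enlarge $I_P$ by giving $u$ the list $S'_P(u)$. The enlarged instance has a one-hole state in which $u$ takes the value $\tau$. Lemma 4 gives moves from $x^P[P]$ to this state or to a solution. Neither endpoint is a state of $I_P$.

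Let $\eta$ be the state just before the first move that leaves $I_P$. That move takes $\eta_u$ to
$$\eta_u-a+a'\in S'_P(u)\setminus S_P(u).$$
Substitute $\eta$ into $x^P$, obtaining a tidy state $x$ with holes $a,b^0$. Then $\zeta(x)-a+a'\in\widehat J_{u,P}$. By Claim 2, we construct a state with a hole in $P$ whose restriction to $P$ is not a state of $I_P$. Applying the procedure for (a) must now produce a new state.

### D.6 When Both Tests Fail

If both tests fail, we report that there is no solution. We justify this without applying Claims 1 or 2 to any further state.

For small $P$, let $\widehat J^{\,\circ}_{u,P}$ be the summary with its $P_0$-coordinates fixed to $x^0_u[P_0]$. For $P=P_0$, let it be the whole summary. It is a jump system containing $\zeta(x^P)$, and $\lambda(\zeta(x^P))=r_u$.

**CLAIM 3.** *The maximum of $\lambda$ on $\widehat J^{\,\circ}_{u,P}$ is $r_u$. If $P$ is small, every maximizer that agrees with $x^0_u$ outside $U$ has its $P$-coordinates in $S'_P(u)$.*

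PROOF. Write $\zeta=\zeta(x^P)$. Suppose some point has a larger value, and choose such a point $\zeta^*$ nearest to $\zeta$. No gain points from $\zeta^*$ toward $\zeta$, since exchange would give a nearer point without decreasing $\lambda$. Hence every step $t\sqsubseteq\zeta^*-\zeta$ has $\lambda(t)\ge0$, and at least one is a gain. All these steps are barred. Exchange from $\zeta$ with that gain makes Test 1 succeed, a contradiction.

Now take any maximizer. If it differs from $\zeta$ on the coordinates counted by $\lambda$, some gain points toward $\zeta$. By maximality, exchange pairs this gain with a step of $\lambda$-value $-1$. Repeating makes all counted coordinates equal to those of $\zeta$, without changing the others. The second assertion follows. □

Suppose a solution exists. Chase the hole $a^0$ from $x^0$ toward it. We show that every state $x$ of this chase has the following properties:

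1. Its holes are $b^0$ and a step $a$ that is an open position or lies in a small class.
2. It is tidy and agrees with $x^0$ on $P_0$ and outside $U$.
3. It satisfies $\rho_u(x)=r_u$ for every block $u$.

These properties hold at $x^0$. Let the next move give block $u$ the vector $\gamma=x_u-a+a'$. If this move takes the hole out of a small class $Q$, tidiness gives $\gamma[Q]\in K_Q(u)$. Thus $u$ becomes the owner of $Q$, and the condition for tidiness holds there.

*Case 1: $a'$ does not lie in a small class.* This includes $a'=0$. The vector $\gamma$ certifies a point of $\widehat J_{u,P_0}$ with $\lambda$-value $r_u+1+\lambda(a')$. Claim 3 forces $\lambda(a')=-1$, so $a'$ is an open position. All three properties are preserved.

*Case 2: $a'$ lies in a small class $P$.* The vector $\gamma$ certifies a point of $\widehat J^{\,\circ}_{u,P}$. Its $\lambda$-value is $r_u$ if $a$ lies in $P$ or $u$ owns $P$ in $x$. Otherwise its value is $r_u+1$, which Claim 3 excludes.

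The point is therefore a maximizer, and $\gamma[P]\in S'_P(u)$. Every other block $v$ has $x_v[P]\in S_P(v)$, and the defect on $P$ after the move is $a'$. Thus $\gamma[P]$ is a point of $K_P(u)$ plus a step. Since Test 2 failed, $\gamma[P]\in S_P(u)$. The resulting state is tidy, and the other two properties are preserved.

The chase consequently has two holes at every stage. Lemma 3 always supplies another move that decreases its distance to the solution, which is impossible. No solution exists. □
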